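# EFX for Two Agents and EF1 for All Others: Tight Guarantees for Indivisible Chores

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the division of $m$ indivisible chores among $n$ agents with monotone cost functions. Envy-freeness up to one chore (EF1) can always be achieved, while envy-freeness up to any chore (EFX) cannot. We ask which agents can be promised EFX in advance if everyone else must still receive EF1. We show that any two agents can. More generally, there is always an allocation that is EFX for a prescribed group with identical costs, envy-free for one further prescribed agent, and EF1 for all others. This is tight for every $n$: EFX cannot be promised to three individual agents, or to two groups of at least two agents, even for submodular costs with almost equal marginals. Our existence theorem also yields allocations that are envy-free up to the transfer of any chore (tEFX). They exist whenever every agent, apart from one group with identical costs and one further agent, has all her marginal costs within a factor of 2. This contains the tEFX theorems of Afshinmehr et al. (2024), and the ratio-bounded agents need to be neither identical nor additive.

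## 1 Introduction

### 1.1 Background

Indivisible chores often cannot be divided without envy, so one asks that the envy be small. An allocation is EF1 for an agent if her envy disappears when some chore is removed from her bundle. It is EFX for her if every chore in her bundle has this effect (Caragiannis et al., 2019). For monotone costs, EF1 allocations always exist (Bhaskar et al., 2021), but EFX allocations can fail to exist for three agents (Christoforidis and Santorinaios, 2024).

The usual responses are to weaken the guarantee for everybody or to restrict the cost functions. We instead keep the costs general and ask how many agents can be given the stronger guarantee without anyone losing the weaker one.

### 1.2 EFX with Unrestricted Agents for Goods

Several existence theorems for goods allow two agents to have arbitrary monotone valuations. Plaut and Roughgarden (2020) obtain EFX for two such agents, and for any number of identical agents. Ghosal et al. (2023) allow two such agents next to a group with a common MMS-feasible valuation. Kumar and Roy (2025) allow them next to agents with size-monotonic valuations. With three unrestricted agents, EFX can fail (Akrami et al., 2026).

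The result closest to ours in technique is due to Arunachaleswaran et al. (2019). They partition goods using only $n-1$ of the valuations, so that whichever bundle the last, *secretive*, agent takes, the others can be given EF1.

### 1.3 EFX and tEFX for Chores

EFX allocations of chores exist for two agents and for identical monotone costs (Bérczi et al., 2020). For additive costs, they exist if all but one agent order the chores identically (Kobayashi et al., 2023), but they can fail with two types of agents (He and Tao, 2026). Christoforidis (2026) rules out every approximation factor below 2 for XOS costs.

Under tEFX, the removed chore is also added to the envied bundle. Yin and Mehta (2022) prove existence for three agents if two of them are additive and 2-ratio-bounded, meaning that no chore costs more than twice another. For three additive agents, Akrami et al. (2023) give each agent either tEFX or her proportional share. Afshinmehr et al. (2024) prove existence in two incomparable settings:

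1. one group has identical monotone costs, a second group has *identical* additive 2-ratio-bounded costs, and there is one further monotone agent (their Theorem 4.2);
2. *all* agents have additive 2-ratio-bounded costs, possibly different ones (their Theorem 5.2).

Their proof for the first setting actually gives EFX to the first group and envy-freeness to the single agent. Moreover, EF1 implies tEFX for a 2-ratio-bounded agent. This suggests that both results come from a theorem about EFX and EF1 that needs no ratio bound. That is the origin of our question.

### 1.4 Our Contribution

**EFX for one group and one further agent.** For arbitrary monotone costs, we construct an allocation that is EFX for a prescribed group with identical costs, envy-free for one further agent, and EF1 for everybody else (Theorem 3.1). The further agent may be secretive. In particular, any two agents can be promised EFX.

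The procedure of Afshinmehr et al. repeatedly moves a chore into the bundle that the ratio-bounded group finds least costly. When these agents differ, there is no such common bundle, and the bundle that shrinks can attract new envy. We separate the move into an addition and a removal. For each, we use prices from a rent division problem to find a bundle where it is safe.

**tEFX allocations.** A tEFX allocation exists if every agent, apart from one group with identical monotone costs and one further monotone agent, has 2-ratio-bounded marginal costs (Theorem 4.1). This contains both settings above.

**Tightness.** For every $n$, no other pattern of groups can be promised EFX, whether the remaining agents are to receive EF1 or are ratio-bounded and are to receive tEFX (Theorem 5.1). Earlier counterexamples demand EFX for all agents. Ours withstand any number of less demanding agents, who might be expected to absorb the troublesome chores. We also show that once two agents receive EFX, a third cannot be promised that even a small constant fraction of her chores would each remove her envy (Theorem 5.2). These counterexamples use submodular costs that are not all additive.

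## 2 Preliminaries

There are $n\ge 2$ agents $[n]=\{1,\dots,n\}$ and $m$ chores $[m]$. Agent $i$ has a cost function $C_i:2^{[m]}\to\mathbb R_{\ge0}$, given by a value oracle. All cost functions are monotone and vanish on $\emptyset$. Ties are allowed. We write $Z\setminus c$ and $Z\cup c$ for $Z\setminus\{c\}$ and $Z\cup\{c\}$.

A *partial partition* $X=(X_1,\dots,X_n)$ consists of disjoint, possibly empty, sets of chores. It is a *partition* if it covers $[m]$. An *allocation* is a partition in which agent $i$ receives $X_i$. For a cost function $C$ and a nonempty set $Z$, let
$$C^-(Z)=\min_{c\in Z}C(Z\setminus c),\qquad C^+(Z)=\max_{c\in Z}C(Z\setminus c),$$
and let $C^-(\emptyset)=C^+(\emptyset)=0$. We write $\mu_C(X)=\min_{j}C(X_j)$ and $\mu_i=\mu_{C_i}$.

**Definition 2.1 (Feasibility).** With respect to $C$, a bundle $X_j$ of $X$ is

- *EF1-feasible* if $C^-(X_j)\le\mu_C(X)$;
- *EFX-feasible* if $C^+(X_j)\le\mu_C(X)$;
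- *tEFX-feasible* if $C(X_j\setminus c)\le C(X_\ell\cup c)$ for all $c\in X_j$ and $\ell\ne j$.

An allocation is EF1, EFX or tEFX *for agent $i$* if $X_i$ is feasible in that sense with respect to $C_i$. It is *envy-free for $i$* if $C_i(X_i)=\mu_i(X)$. Envy-freeness implies EFX, and EFX implies both EF1 and tEFX.

**Definition 2.2 (Ratio-bounded marginals).** A cost function $C$ has *$\alpha$-ratio-bounded marginals* if there is $u>0$ such that $u\le C(Z\cup c)-C(Z)\le\alpha u$ for all $Z$ and all $c\notin Z$.

For additive functions, this is the notion of $\alpha$-ratio-boundedness in Afshinmehr et al. (2024).

**Removing a chore.** For every $c\in Z$,
$$C^-(Z\setminus c)\le C^-(Z)\le C(Z\setminus c).\tag{1}$$
The second inequality holds by definition. For the first, let $d$ attain the minimum in $C^-(Z)$. If $d=c$, use $C^-(Z\setminus c)\le C(Z\setminus c)$. Otherwise, $C^-(Z\setminus c)\le C(Z\setminus\{c,d\})\le C(Z\setminus d)$.

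**Matchings.** Besides Hall's theorem, we use the theorem of Mendelsohn and Dulmage (1958). Let $U$ and $W$ be vertex sets on opposite sides of a bipartite graph. If one matching covers $U$ and another covers $W$, then some matching covers $U\cup W$.

## 3 EFX Existence for One Group and One Further Agent

In this section, the agents are split into a nonempty group $A$ with a common cost function $C$, a single agent called the *chooser*, and the set $B$ of all remaining agents. The set $B$ may be empty.

**Theorem 3.1.** *Let $C$ and $C_i$, $i\in B$, be monotone. There is a partition of the chores, depending only on these functions, with the following property. Whichever bundle the chooser takes, the other bundles can be distributed so that the allocation is EFX for every agent in $A$ and EF1 for every agent in $B$. In particular, such an allocation can be made envy-free for the chooser.*

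*If $C$ takes $K$ distinct values, the partition can be computed in time $K\cdot\mathrm{poly}(n,m)$.*

### 3.1 Two Invariants

For a partial partition $X$, let $G(X)$ be the bipartite graph between the agents in $B$ and the bundle indices $[n]$ in which $(i,j)$ is an edge if $X_j$ is EF1-feasible with respect to $C_i$. Every agent is adjacent to her least costly bundles. For $S\subseteq B$, let $\Gamma_X(S)$ be the set of neighbors of $S$.

Call an index $j$ *overloaded* if $C^+(X_j)>\mu_C(X)$, and let $O(X)$ be the set of overloaded indices. These are the bundles that cannot be given to $A$. Our algorithm works with two invariants.

1. $|\Gamma_X(S)|\ge|S|+1$ for every nonempty $S\subseteq B$.
2. Some matching of $G(X)$ covers $O(X)$.

Invariant 1 is the condition that Arunachaleswaran et al. (2019) use to accommodate a secretive agent.

**Lemma 3.2.** *A partition satisfying both invariants has the property in Theorem 3.1.*

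*Proof.* Suppose the chooser takes $X_j$, and delete $j$ from $G(X)$. By Invariant 1 and Hall's theorem, the remaining graph has a matching that covers $B$. By Invariant 2, it has one that covers $O(X)\setminus j$. Hence a single matching covers both sets. Give each agent in $B$ her matched bundle. Exactly $|A|$ bundles remain, and none of them is overloaded. Give them to the agents in $A$. ∎

### 3.2 Blocks and Prices

A *block* of $X$ is a pair $(S,T)$ with $S\subseteq B$, $T\subseteq[n]$ and $|T|=|S|+1$, such that for every $t\in T$ the graph $G(X)$ has a perfect matching between $S$ and $T\setminus t$. We allow $S=\emptyset$.

The next lemma is a version of rent division with a secretive agent (Arunachaleswaran et al., 2019), restricted to the edges of a graph. We include a direct proof.

**Lemma 3.3.** *Let $(S,T)$ be a block, and give each edge $(i,j)$ between $S$ and $T$ a real weight $w(i,j)$. For $t\in T$, let $\pi_t$ be a minimum-weight perfect matching between $S$ and $T\setminus t$, and let $p_t$ be its weight. Then for every $t\in T$, every edge $(i,a)\in\pi_t$, and every neighbor $j\in T$ of $i$,*
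$$w(i,a)+p_a\le w(i,j)+p_j.\tag{2}$$

*Proof.* Take the union of $\pi_t$ and $\pi_j$ as a multigraph, and replace the edge $(i,a)$ of $\pi_t$ by $(i,j)$. The total weight is now $p_t+p_j-w(i,a)+w(i,j)$.

Add a dummy agent joined to $t$ and to $a$. Every agent, including the dummy, and every index in $T$ now has degree two. So the multigraph splits into two perfect matchings. The dummy is matched to $t$ in one of them and to $a$ in the other. Deleting the dummy leaves perfect matchings of $S$ onto $T\setminus t$ and onto $T\setminus a$. Therefore,
$$p_t+p_a\le p_t+p_j-w(i,a)+w(i,j),$$
which is (2). ∎

We will verify Invariant 1 separately inside and outside a block.

**Lemma 3.4.** *Let $(S,T)$ be a block of $X$. If $|\Gamma_X(R)\setminus T|\ge|R|+1$ for every nonempty $R\subseteq B\setminus S$, then $X$ satisfies Invariant 1.*

*Proof.* A nonempty set $R\subseteq S$ has a neighbor $t\in T$. The perfect matching between $S$ and $T\setminus t$ gives it $|R|$ further neighbors in $T$. For an arbitrary nonempty $R\subseteq B$, add the number of neighbors of $R\cap S$ inside $T$ to the number of neighbors of $R\setminus S$ outside $T$. The sum is at least $|R|+1$. ∎

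### 3.3 Adding and Removing a Chore

We add a chore to a bundle of maximum price and remove one from a bundle of minimum price. The two operations use different blocks and different weights. When $X$ changes to $X'$, we say that an edge of $G(X)$ *survives* if it belongs to $G(X')$.

**Lemma 3.5 (Addition).** *Let $X$ satisfy both invariants, and let $c$ be an unallocated chore. In polynomial time, one can find an index $r$ such that the partial partition $X'$ obtained by adding $c$ to $X_r$ satisfies Invariant 1. Moreover, if $C(X_r)>\mu_C(X)$, then $X'$ also satisfies Invariant 2.*

*Proof.* Fix $q$ with $C(X_q)=\mu_C(X)$. Call $S\subseteq B$ *tight* if $|\Gamma_X(S)\cup\{q\}|=|S|+1$. The empty set is tight. Let $S$ be an inclusion-maximal tight set, and let $T=\Gamma_X(S)\cup\{q\}$. Since $\Gamma_X(S)\subseteq T$, Invariant 1 and Hall's theorem show that $(S,T)$ is a block.

For nonempty $R\subseteq B\setminus S$, Invariant 1 gives $|T\cup\Gamma_X(R)|\ge|S|+|R|+1$. Equality would make $S\cup R$ tight. Hence
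$$|\Gamma_X(R)\setminus T|\ge|R|+1.\tag{3}$$

Apply Lemma 3.3 with $w(i,j)=C_i(X_j)$, and let $r\in T$ maximize $p_r$.

*Invariant 1.* Adding a chore does not decrease any $\mu_i$, so every edge not incident to $r$ survives. Consider an edge $(i,r)$ of some $\pi_t$. Let $X_j$ be a least costly bundle for $i$. Then $j$ is a neighbor of $i$, so $j\in T$, and (2) gives
$$C_i(X_r)\le C_i(X_j)+p_j-p_r\le\mu_i(X).$$
Thus $C_i^-(X_r\cup c)\le C_i(X_r)\le\mu_i(X')$, and this edge survives too. All the matchings $\pi_t$ survive, so $(S,T)$ is a block of $X'$. Since $r\in T$, inequality (3) also holds for $X'$. Lemma 3.4 gives Invariant 1.

*Invariant 2.* Suppose $C(X_r)>\mu_C(X)$, so that $r\ne q$. We have $O(X')\subseteq O(X)\cup\{r\}$ and $q\notin O(X)$. Hence $q\notin O(X')$, and $\pi_q$ covers $O(X')\cap T$ using agents of $S$.

The indices in $O(X')\setminus T$ were already overloaded in $X$. A matching of $G(X)$ covering $O(X)$ matches them to agents outside $S$, because $\Gamma_X(S)\subseteq T$. These edges survive. Together with $\pi_q$, they form a matching that covers $O(X')$.

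*Running time.* It remains to find $S$. Delete $q$ from $G(X)$ and take a matching that covers $B$. A set of agents is tight exactly when all its neighbors in this graph are matched to its own members. So the largest tight set consists of the agents from which no alternating path reaches an unmatched index. It can be found by graph search. ∎

An addition may break Invariant 2. The following lemma lets us repair it. Crucially, the lemma allows *any* chore of the selected bundle to be removed, so this choice can be left to the group $A$.

**Lemma 3.6 (Removal).** *Let $X$ satisfy Invariant 1 but not Invariant 2. In polynomial time, one can find an overloaded index $r$ such that removing any one chore from $X_r$ preserves Invariant 1.*

*Proof.* Let $T\subseteq O(X)$ be an inclusion-minimal set that no matching covers. It can be found by deleting indices greedily. Let $S$ be the set of agents with a neighbor in $T$.

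Every proper subset of $T$ can be covered, so Hall's condition must fail for $T$ itself, that is, $|S|<|T|$. Since each $T\setminus t$ can be covered, $|S|=|T|-1$ and $(S,T)$ is a block.

Apply Lemma 3.3 with $w(i,j)=C_i^-(X_j)$, and let $r\in T$ minimize $p_r$. Let $X'$ arise by removing any chore from $X_r$. By (1), for all $i\in B$ and $j\in[n]$,
$$C_i^-(X'_j)\le C_i^-(X_j)\qquad\text{and}\qquad\mu_i(X')\ge\min\{\mu_i(X),\,C_i^-(X_r)\}.$$
Consequently, an edge $(i,j)$ of $G(X)$ survives whenever
$$C_i^-(X_j)\le C_i^-(X_r).\tag{4}$$

If $i$ is not adjacent to $r$, then (4) holds for all her edges, since $C_i^-(X_j)\le\mu_i(X)<C_i^-(X_r)$. If $i$ is adjacent to $r$ and $(i,j)$ belongs to some $\pi_t$, then (4) follows from (2) and $p_r\le p_j$. So all the matchings $\pi_t$ survive, and $(S,T)$ is a block of $X'$.

In $G(X)$, the agents outside $S$ have no neighbor in $T$. In particular, they are not adjacent to $r$, so all their edges survive. Hence, for nonempty $R\subseteq B\setminus S$,
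$$|\Gamma_{X'}(R)\setminus T|\ge|\Gamma_X(R)|\ge|R|+1.$$
Lemma 3.4 completes the proof. ∎

### 3.4 The Algorithm

Like the algorithm of Bérczi et al. (2020) for identical costs, ours works with a pool of unallocated chores. Its potential function is modeled on the leximin++ order of Plaut and Roughgarden (2020).

> **Algorithm 1: A partition satisfying both invariants**
>
> **Input:** the chores, the cost function $C$, and the cost functions $C_i$ for $i\in B$.
>
> 1. Set $X\gets(\emptyset,\dots,\emptyset)$.
> 2. **While** there is an unallocated chore $c$:
>    - Add $c$ to the bundle selected by Lemma 3.5.
>    - **While** Invariant 2 fails:
>      - Let $r$ be the index selected by Lemma 3.6.
>      - Remove from $X_r$ a chore $d$ with $C(X_r\setminus d)=C^+(X_r)$, leaving $d$ unallocated.
> 3. **Return** $X$.

*Proof of Theorem 3.1.* Initially, $G(X)$ is complete, $|B|\le n-2$, and no index is overloaded. So both invariants hold.

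By Lemmas 3.5 and 3.6, every step preserves Invariant 1. The inner loop removes a chore in each step, so it ends after at most $m$ steps. Hence both invariants hold after every iteration of the outer loop. By Lemma 3.2, it suffices to bound the number of these iterations.

Let $L(X)=\{j:C(X_j)=\mu_C(X)\}$, and define
$$\Phi(X)=\Big(\mu_C(X),\ -|L(X)|,\ \sum_{j\in L(X)}|X_j|,\ \sum_{j\in[n]}|X_j|\Big).$$
We show that every outer iteration increases $\Phi$ lexicographically.

A removal acts on an overloaded bundle, so $C(X_r\setminus d)=C^+(X_r)>\mu_C(X)$. Thus the inner loop does not change the first three coordinates of $\Phi$. Now let $r$ be the index at which $c$ is added.

**Case A, $r\in L(X)$.** If $C(X_r\cup c)=\mu_C(X)$, the first two coordinates stay the same and the third increases. If $C(X_r\cup c)>\mu_C(X)$ and $|L(X)|\ge2$, the first stays the same and the second increases. Otherwise, the first increases.

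**Case B, $r\notin L(X)$.** The first three coordinates stay the same. By Lemma 3.5, Invariant 2 still holds, so no chore is removed. The fourth coordinate increases.

The function $\Phi$ takes at most $Kn(m+1)^2$ values, and each iteration takes polynomial time. ∎

The dependence on $K$ cannot be dropped in the value oracle model. For $n=2$, the theorem asks for two bundles that are both EFX-feasible with respect to $C$. This is the same as an EFX allocation of goods to two agents with the identical valuation $C$, and finding one requires exponentially many queries in the worst case (Plaut and Roughgarden, 2020).

## 4 tEFX Existence with 2-ratio-bounded Marginals

We now derive the common generalization of the tEFX theorems of Afshinmehr et al. (2024).

**Theorem 4.1.** *Suppose the agents consist of a group with identical monotone cost functions, one further agent with a monotone cost function, and any number of agents with possibly different cost functions that have 2-ratio-bounded marginals. Then a tEFX allocation exists. It can be chosen to be EFX for the group and envy-free for the further agent.*

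In particular, a tEFX allocation exists whenever all but at most two agents have 2-ratio-bounded marginals. The ratio bound is used only in the following lemma.

**Lemma 4.2.** *If $C$ has 2-ratio-bounded marginals, every bundle that is EF1-feasible with respect to $C$ is tEFX-feasible with respect to $C$.*

*Proof.* Let the marginals lie in $[u,2u]$. Let $X_j$ be EF1-feasible, $c\in X_j$, and $\ell\neq j$. Then
$$C(X_j\setminus c)\le C(X_j)-u\le C^-(X_j)+u\le C(X_\ell)+u\le C(X_\ell\cup c).\qquad∎$$

*Proof of Theorem 4.1.* Apply Theorem 3.1, taking $B$ to be the ratio-bounded agents. The allocation is tEFX for them by Lemma 4.2. It is EFX, and hence tEFX, for all other agents. ∎

## 5 Counterexamples for All Other Patterns of Groups

In this section, we show that Theorems 3.1 and 4.1 give EFX to as many agents as possible.

**Theorem 5.1.** *Fix $n$ and disjoint nonempty groups $A_1,\dots,A_s\subseteq[n]$ with $|A_1|\ge\dots\ge|A_s|$. Consider instances with monotone costs in which agents of the same group have identical cost functions. The following are equivalent.*

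- *(a) Either $s=1$, or $s=2$ and $|A_2|=1$.*
- *(b) Every such instance has an allocation that is EFX for the grouped agents and EF1 for the others.*
- *(c) Every such instance whose ungrouped agents have 2-ratio-bounded marginals has an allocation that is EFX for the grouped agents and tEFX for the others.*

*If (a) fails, then for every $\varepsilon\in(0,1]$, both (b) and (c) fail on an instance in which all costs are submodular with marginals in $[1,1+\varepsilon]$ and the ungrouped agents are additive.*

Call $c\in X_i$ a *witness* for agent $i$ if $C_i(X_i\setminus c)\le\mu_i(X)$. For a nonempty bundle, EF1 asks for one witness, while EFX asks that every chore be a witness. One might hope to give the remaining agents something in between.

**Theorem 5.2.** *For all $n\ge3$ and $\varepsilon,\delta\in(0,1]$, there is an instance with $n$ agents and submodular costs, with marginals in $[1,1+\varepsilon]$, that has the following property. In every EF1 allocation that is EFX for agents 1 and 2, agent 3 has fewer than $\delta|X_3|$ witnesses.*

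We use $m=nk-1$ chores, so that some bundle has fewer than $k$ chores, and we make this bundle look too cheap to another agent. Christoforidis (2026) uses this device with $k=3$ and $n=255$. We take $k$ large, which lets three agents, or two pairs, create the obstruction on their own.

### 5.1 The Cost Functions

**Lemma 5.3.** *For all $n\ge3$ and $\delta\in(0,1]$, there is $k\ge2$ such that the $(k-1)$-subsets of $[nk-1]$ can be split into three families $\mathcal F_1,\mathcal F_2,\mathcal F_3$ with the following property. Every $k$-set contains a member of each family, and it contains fewer than $\delta k$ members of $\mathcal F_1\cup\mathcal F_2$.*

*Proof.* Independently put each $(k-1)$-set into $\mathcal F_1$, $\mathcal F_2$ or $\mathcal F_3$ with probabilities $\delta/4$, $\delta/4$ and $1-\delta/2$. Call a $k$-set *bad* if it contains no member of $\mathcal F_1$, or no member of $\mathcal F_2$, or at least $\delta k$ members of $\mathcal F_1\cup\mathcal F_2$.

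A binomial variable $N$ satisfies the Chernoff bound $\Pr[N\ge2\,\mathbb EN]\le e^{-\mathbb EN/3}$. So a given $k$-set is bad with probability at most
$$2e^{-\delta k/4}+e^{-\delta k/6}\le3e^{-\delta k/6}.$$
This event shares random choices with those of $k(nk-1-k)<nk^2$ other $k$-sets.

The Lovász Local Lemma states that events of probability at most $p$, each mutually independent of all but $d$ others, can all be avoided if $ep(d+1)\le1$ (Alon and Spencer, 2016). For large $k$, we have $3e\,nk^2e^{-\delta k/6}\le1$. Hence some outcome has no bad set. Since $\delta k\le k$, every $k$-set then also contains a member of $\mathcal F_3$. ∎

Fix such families, and let $m=nk-1$ and $\gamma=\varepsilon/(2m)$. For $a\in\{1,2,3\}$, define
$$D_a(Z)=|Z|+\gamma|Z|(2m-|Z|)+\gamma\cdot\mathbf 1[Z\in\mathcal F_a].$$

For any two sets with $|Z'|=|Z|+1$, the difference $D_a(Z')-D_a(Z)$ is within $\gamma$ of $1+\gamma(2m-2|Z|-1)$. It therefore lies in $[1,1+\varepsilon]$. So the marginals are as required, and a set with more chores is always strictly more costly.

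For distinct $c,d\notin Z$, at most one of $Z$ and $Z\cup\{c,d\}$ lies in $\mathcal F_a$. Hence
$$D_a(Z\cup c)+D_a(Z\cup d)-D_a(Z)-D_a(Z\cup\{c,d\})\ge2\gamma-\gamma>0,$$
and $D_a$ is submodular.

We also use the additive function
$$D_0(Z)=(1+\varepsilon)|Z|-\varepsilon\sum_{c\in Z}2^{-c},$$
whose marginals lie in $[1,1+\varepsilon]$.

**Lemma 5.4.** *Let $X$ be an allocation in which every agent either has a cost function $D_a$ with $a\in\{1,2,3\}$ and an EF1-feasible bundle, or has the cost function $D_0$ and a tEFX-feasible bundle. Then:*

1. *One bundle $Y$ has $k-1$ chores, and all other bundles have $k$ chores.*
2. *Suppose agent $i$ has the cost function $D_a$ with $a\in\{1,2,3\}$, does not hold $Y$, and $Y\notin\mathcal F_a$. Then no chore $c\in X_i$ with $X_i\setminus c\in\mathcal F_a$ is a witness for $i$. In particular, $X$ is not EFX for $i$.*

*Proof.* For the first statement, it suffices to show $|X_i|\le|X_j|+1$ for all $i,j$, since $m=nk-1$. Suppose $|X_i|\ge|X_j|+2$.

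If $i$ has the cost function $D_a$ with $a\ge1$, every set $X_i\setminus c$ has more chores than $X_j$ and is therefore more costly. This contradicts EF1.

If $i$ has the cost function $D_0$, let $c_0$ be the smallest element of $X_i\cup X_j$. Take $c=c_0$ if $c_0\in X_i$, and any $c\in X_i$ otherwise. Then $c_0\in X_j\cup c$, and all elements of $X_i\setminus c$ exceed $c_0$. Thus
$$\sum_{d\in X_i\setminus c}2^{-d}<2^{-c_0}\le\sum_{d\in X_j\cup c}2^{-d}.$$
Since also $|X_i\setminus c|\ge|X_j\cup c|$, we get $D_0(X_i\setminus c)>D_0(X_j\cup c)$. This contradicts tEFX.

For the second statement, $X_i\setminus c\in\mathcal F_a$ implies $D_a(X_i\setminus c)=D_a(Y)+\gamma$, so $c$ is not a witness. By Lemma 5.3, at least one such $c$ exists. ∎

### 5.2 Proofs of Theorems 5.1 and 5.2

*Proof of Theorem 5.1.* Theorem 3.1 shows that (a) implies (b). If $s=1$, take an ungrouped agent as the chooser, or any agent if all are grouped. Lemma 4.2 shows that (b) implies (c).

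Suppose (a) fails, and apply Lemma 5.3 with $\delta=1$. Give the agents of $A_a$ the cost function $D_a$ for $a\le\min\{s,3\}$, and give all other agents $D_0$. Assume that $X$ is EFX for the grouped agents and tEFX for the others. Then Lemma 5.4 applies. Let $Y$ be the bundle with $k-1$ chores.

**Case A, $s\ge3$.** At least two of the three families do not contain $Y$. So at least one of the two corresponding groups has a member who does not hold $Y$.

**Case B, $s=2$ and $|A_2|\ge2$.** At least one of $\mathcal F_1,\mathcal F_2$ does not contain $Y$. The corresponding group has at least two members, and one of them does not hold $Y$.

In either case, Lemma 5.4 shows that $X$ is not EFX for this member, a contradiction. Hence (c) fails. By Lemma 4.2, (b) fails on the same instance. ∎

*Proof of Theorem 5.2.* Apply Lemma 5.3 with the given $\delta$. Give agents $1,2,3$ the cost functions $D_1,D_2,D_3$, and give all other agents $D_0$. Let $X$ be an EF1 allocation that is EFX for agents 1 and 2. By Lemma 4.2, Lemma 5.4 applies. Let $Y$ be the bundle with $k-1$ chores.

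For each $a\in\{1,2\}$, either agent $a$ holds $Y$ or $Y\in\mathcal F_a$. The families are disjoint and $Y$ has only one holder. So one of these two agents holds $Y$, and $Y$ belongs to the family of the other.

It follows that agent 3 holds $k$ chores and $Y\notin\mathcal F_3$. By Lemma 5.4, each of her witnesses $c$ satisfies $X_3\setminus c\in\mathcal F_1\cup\mathcal F_2$. By Lemma 5.3, there are fewer than $\delta k$ such chores. ∎

## 6 Conclusion and Future Work

For monotone costs, we determined which patterns of groups can be promised EFX within an EF1 allocation: one group with identical costs and one further agent, and no more. This gives tEFX allocations whenever the remaining agents have 2-ratio-bounded marginals.

Two questions remain. First, our counterexamples give the prescribed agents non-additive costs. If these agents are additive, can the number who are promised EFX grow with $n$? Second, Theorem 5.1 rules out EFX for three unrestricted agents, but it does not rule out tEFX for them. We do not know whether tEFX allocations still always exist with a third unrestricted agent, or with a ratio larger than 2 in Theorem 4.1.
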